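# EXCHANGEABLE URN SCHEMES WITH A CONTINUUM OF COLORS

Claude

*Autonomous unpublished manuscript*

The color of the next ball added to an urn is allowed to have a distribution depending nonlinearly on the current proportions. Suppose that the dependence is differentiable, that an urn of one color returns that color, and that every color present can be drawn. It is shown that, if the draws are exchangeable from every initial composition with finitely many colors, then the scheme consists of independent Pólya sequences and an Indian buffet process. The prior is accordingly built from independent Ferguson distributions and a beta process. For schemes which apply a continuous kernel to a sample of balls whose size has an exponential tail, a single exchangeable sequence with full support forces the prior to be a finite product of Ferguson distributions, observed through a fixed kernel.

---

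Let $X$ be a Borel subset of a complete separable metric space, and call its points colors. An *urn rule* $F$ assigns a probability $F(u)$ on $X$ to each nonzero finite measure $u$ with finite support. We require that $F(u)$ depend only on $\bar u=u/u(X)$, and that it be a Borel function of the colors and weights in $u$. The *urn sequence with parameter $\mu$* is defined by

$$
P\{X_{n+1}\in B\mid X_1,\dots,X_n\}=F(\mu_n)(B),\qquad \mu_n=\mu+\sum_{i\le n}\delta_{X_i},\quad n\ge0. \tag{1}
$$

We call $F$ *exchangeable* if this sequence is exchangeable for every $\mu$ with finite support. An urn holding infinitely many colors is treated as the limit of large samples from it. That is, with $Z_1,Z_2,\dots$ independent with distribution $\bar u$, we put

$$
F(u)(B)=\lim_N E\,F(\delta_{Z_1}+\dots+\delta_{Z_N})(B), \tag{2}
$$

provided that the limit exists for every Borel $B$.

Blackwell and MacQueen [2] showed that the rule $F(u)=\bar u$ produces Ferguson's prior [5]. Which other priors come from urns? Hill, Lane and Sudderth [7] answered this for two colors, and noted that their answer fails for more. For general $X$, Berti, Dreassi, Leisen, Pratelli and Rigo [1] and Sariev and Savov [11] settled the case of *linear* rules, with no continuity assumption: the prior is a single Ferguson distribution observed through a kernel. Here we treat nonlinear rules on general $X$. Our first theorem assumes the following.

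(3) $F(\delta_x)=\delta_x$, and $F(u)\{x\}>0$ whenever $u\{x\}>0$.

(4) For all $x_1,\dots,x_k$ and Borel $B$, the function $F(\sum u_i\delta_{x_i})(B)$ is differentiable on $[0,\infty)^k\setminus\{0\}$. Thus it has a linear first-order approximation at every point, boundary points included.

There is a natural supply of such rules. Take a standard Borel space $Y$ of *features* and a Borel equivalence relation on $Y$, whose classes we call *traits*. The corresponding *feature space* consists of the finite sets $x\subset Y$ having at most one point in each trait. For a trait $C$, write $\phi_C(x)=x\cap C$. *Recombination* is the rule under which the $\phi_C$ are independent, each with the distribution that it has under $\bar u$. In other words, each trait is copied from a separate random ball.

With only one trait, recombination is the Pólya scheme of [2]. When every trait is a single point, it gives the Indian buffet process of Griffiths and Ghahramani [6], in the two-parameter form of [12].

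For a nonzero finite measure $\mu$ on a feature space, put $\theta=\mu(X)$ and $\eta(B)=\int\#(x\cap B)\,\mu(dx)$. Suppose $\eta(Y)<\infty$. Let $C_1,C_2,\dots$ be the traits of positive $\eta$-measure, and let $Y_0$ be the rest of $Y$. Take, all independently, Ferguson random measures $\nu_j$ with parameters $\phi_{C_j}\mu$, and a Poisson process $\{(y_i,w_i)\}$ on $Y_0\times(0,1)$ with intensity

$$
\eta(dy)\,w^{-1}(1-w)^{\theta-1}\,dw. \tag{5}
$$

The latter is Hjort's beta process [8]. Given these, let $\mu^*$ be the distribution of the set whose part in $C_j$ has distribution $\nu_j$ and which contains $y_i$ with probability $w_i$, all choices being independent. This set has expected size $\eta(Y)/\theta$, so it is a.s. a color. We say that $\mu^*$ has the *Ferguson–beta distribution with parameter $\mu$*.

No structure was assumed on $X$, yet these examples turn out to be the only ones.

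**THEOREM 1.** *Let $F$ be an exchangeable urn rule satisfying (3) and (4). Then*

(a) *there is a Borel isomorphism of $X$ onto a feature space which carries $F$ to recombination;*

(b) *the limit (2) exists for $u=\mu$ if and only if $\eta(Y)<\infty$, and in that case the urn sequence with parameter $\mu$ is defined, and is an independent sample from a random $\mu^*$ having the Ferguson–beta distribution with parameter $\mu$;*

(c) *with probability 1, this $\mu^*$ is discrete and $F(\mu_n)\to\mu^*$ in total variation.*

*Conversely, recombination on any feature space is exchangeable and satisfies (3) and (4).*

**PROOF.** The converse is easy. For $\mu$ with finite support, the sequences $\{\phi_C(X_n)\}$ are independent Pólya sequences, all but finitely many of them constant. The functions in (4) are polynomials in $\bar u$, and (3) is clear.

For (a) we use exchangeability only for the first two draws from $u/t$, which gives

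$$
F(u)(dx)\,F(u+t\delta_x)(dy)\ \text{ is symmetric in }(x,y),\qquad t>0. \tag{6}
$$

Write $F_x(u)=F(u)\{x\}$. We show that, for each finite $A\subset X$, there are unique real numbers $c_A(S)$, $\emptyset\ne S\subset A$, such that

$$
F_x(u)=\prod_{S\ni x}u(S)^{c_A(S)},\qquad \sum_{S\ni x}c_A(S)=0, \tag{7}
$$

whenever $u$ is carried by $A$ and $u\{x\}>0$. (Products of this form also describe rational maximum likelihood estimators [4], [9]. We do not use that theory.) Uniqueness holds because the logarithms of pairwise nonproportional positive linear forms, together with the constant 1, are linearly independent.

For existence we may take $A=\{1,\dots,k\}$, $k\ge2$. On the open orthant the functions $g_i=\log F_i$ are continuous and homogeneous of degree 0. By (6),

$$
g_j(u+t\delta_i)-g_j(u)=g_i(u+t\delta_j)-g_i(u).
$$

Integrate against a test function and differentiate once and twice at $t=0$. In the sense of distributions, this yields $\partial_ig_j=\partial_jg_i$ and $\partial_i^2g_j=\partial_j^2g_i$. By Euler's identity, $\Phi=\sum u_ig_i$ has gradient $(g_i)$, so that

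$$
\partial_i^2\partial_j\Phi=\partial_i\partial_j^2\Phi .
$$

A partial derivative of $\Phi$ therefore depends only on its order $n$ and on the set $J$ of variables involved. Call it $D_{n,J}$, and for $n\ge k$ and $S\neq\emptyset$ put

$$
E_{n,S}=\sum_{J\supset S}(-1)^{|J\setminus S|}D_{n,J},\qquad\text{so that}\qquad D_{n,J}=\sum_{S\supset J}E_{n,S}.
$$

If $i\in S$, then $\partial_iE_{n,S}=E_{n+1,S}$. If $i\notin S$, then $\partial_iE_{n,S}=0$, because the terms for $J$ and $J\cup\{i\}$ cancel. Euler's identity now reads $u(S)E_{n+1,S}=(1-n)E_{n,S}$. Hence $u(S)^{n-1}E_{n,S}$ has zero gradient and is constant.

The $k$th derivative of $s\log s$ is a nonzero multiple of $s^{1-k}$. It follows that $\Phi=\sum c(S)u(S)\log u(S)+Q(u)$ for some constants $c(S)$ and a polynomial $Q$. Since $\Phi(tu)=t\Phi(u)$,

$$
Q(tu)-tQ(u)=-t\log t\sum c(S)u(S).
$$

Both sides must vanish, so $Q$ is linear and $\sum_{S\ni i}c(S)=0$. Differentiating $\Phi$ gives (7) up to a constant factor. By continuity the formula extends to all $u$ with $u\{x\}>0$, and $u=\delta_x$ shows that the factor is 1.

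We can now prove (a) for finite $X$, in the following form.

(8) There is a bijection of $X$ onto a product of finite sets under which $F(u)$ is the product of the marginals of $\bar u$.

Let $c=c_X$, and let $\mathcal S$ be the family of nonempty proper subsets $S$ with $c(S)\ne0$. Put

$$
d(x,z)=\sum_{S\ni z,\ S\not\ni x}c(S)=-\sum_{S\ni x,z}c(S).
$$

Then $d$ is symmetric, and (7) gives

$$
F_x(\delta_x+\varepsilon\delta_z)=(1+\varepsilon)^{-d(x,z)}. \tag{9}
$$

For $y\ne x$ and $v$ positive at every color, (7) also gives, as $\varepsilon\to0$,

$$
F_y(\delta_x+\varepsilon v)\sim\varepsilon^{d(x,y)}\prod_{S\ni y,\ S\not\ni x}v(S)^{c(S)}.
$$

By (4) the left side is $\varepsilon L_y(v)+o(\varepsilon)$, with $L_y$ linear. Thus $d(x,y)\ge1$, and $L_y=0$ if $d(x,y)>1$.

Call $x$ and $y$ *neighbors* if $d(x,y)=1$. In that case the product equals $L_y(v)$. By the independence of logarithms, exactly one set $S_{xy}\in\mathcal S$ contains $y$ and not $x$. Moreover $c(S_{xy})=1$ and $L_y(v)=v(S_{xy})$. Differentiating $\sum_yF_y=1$ at $\delta_x$ in the direction $\delta_z$ and using (9), we get

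$$
d(x,z)=\#\{y:\ y\text{ is a neighbor of }x,\ z\in S_{xy}\}. \tag{10}
$$

For neighbors $x,y$, the sets $S_{xy}$ and $S_{yx}$ are disjoint. To see this, take $u$ positive at every color and replace it by $u+\tau(\delta_y-\delta_x)$, with $\tau$ small. This multiplies $F_w$ by $1+\tau/u(S_{xy})$ if $w\in S_{xy}$, and by $1-\tau/u(S_{yx})$ if $w\in S_{yx}$, and has no other effect. If the two sets met, the coefficient of $\tau^2$ in $\sum_wF_w=1$ would be negative.

Given $z\ne x$, use (10) to choose a neighbor $y$ of $x$ with $z\in S_{xy}$. Then $z\notin S_{yx}$, so $d(y,z)=d(x,z)-1$. Any two colors are therefore joined by a chain of neighbors. Consequently each $S\in\mathcal S$ separates some pair of neighbors, and so has $c(S)=1$. Formula (7) becomes

$$
F_x(u)=\prod_{S\in\mathcal S,\ S\ni x}\bar u(S), \tag{11}
$$

which holds for all $u$ by continuity. Also, $d(x,z)$ is now the number of sets in $\mathcal S$ that contain $z$ and not $x$.

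Taking $z$ in (10) to be a neighbor of $x$, we see that different neighbors $y$ have different sets $S_{xy}$. Comparing our two expressions for $d(x,z)$ then shows that every $S\in\mathcal S$ not containing $x$ is some $S_{xy}$. Among the sets of $\mathcal S$ that contain $x$, the set $S_{yx}$ is disjoint from this $S$, while all the others contain $y\in S$. Thus:

(12) If $x\notin S\in\mathcal S$, exactly one set of $\mathcal S$ contains $x$ and is disjoint from $S$.

By the uniqueness in (12), being equal or disjoint is an equivalence relation on $\mathcal S$. By the existence in (12), each equivalence class is a partition of $X$. Map each color to the list of its cells in these partitions. The map is one-to-one, since $d(x,z)\ge1$ for $x\ne z$. It is onto the product of the partitions, since the numbers (11) sum to 1 when $u$ is everywhere positive. This proves (8).

Now let $X$ be arbitrary. A priori, an urn with two colors might produce a continuum of others. We show that this cannot happen:

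(13) Every finite $A\subset X$ lies in a finite set $H$ such that $F(u)$ is carried by $H$ whenever $u$ is.

Let $u$ have support $A$. For $y\notin A$, write $c=c_{A\cup\{y\}}$ and

$$
p_y(u)=\prod_{S\ni y,\ S\ne\{y\}}u(S)^{c(S)}.
$$

For $x\in A$, relations (6) and (7) give, on $X\setminus A$,

$$
F(u+t\delta_x)(dy)=\frac{F_x(u+t\delta_y)}{F_x(u)}\,F(u)(dy)=\frac{p_y(u+t\delta_x)}{p_y(u)}\,F(u)(dy).
$$

Double the weights of $u$ one at a time. We obtain $F(2u)(dy)=2^{-c(\{y\})}F(u)(dy)$ on $X\setminus A$. Since $F(2u)=F(u)$, this measure is carried by

$$
A^*=A\cup\{y\notin A:\ c_{A\cup\{y\}}(\{y\})=0\}.
$$

For $y\in A^*\setminus A$, apply (7) to $u+\varepsilon\delta_y$ and let $\varepsilon\to0$. This gives $F_y(u)=p_y(u)>0$. So $A^*$ is exactly the set of atoms of $F(u)$.

To prove that $A^*$ is finite, take $y\in A^*\setminus A$, and put $e(B)=\sum_{\emptyset\ne S\subset B}c(S)$ for $B\subset A\cup\{y\}$. Let $v$ have weight $\varepsilon$ at each point of $B$ and weight 1 at the other points of $A\cup\{y\}$. For $w\in B$, the probability $F_w(v)$ has exact order $\varepsilon^{e(B)-e(B\setminus\{w\})}$. Hence $e$ is nondecreasing.

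Uniqueness in (7) gives $c_A(S)=c(S)+c(S\cup\{y\})$, and $c(\{y\})=0$. Therefore

$$
0\le e(B)\le e(A\cup\{y\})=\sum_Sc_A(S).
$$

By inclusion and exclusion, the exponents $c(S)$ are bounded independently of $y$. The masses $p_y(u)$ are thus bounded away from 0, and $A^*$ is finite.

Continuity of $F_y$ shows that $A\subset B$ implies $A^*\subset B^*$. For $y\in A^*$, relation (6) gives $F_y(u)F(u+\delta_y)\le F(u)$, and hence $(A\cup\{y\})^*=A^*$. Adding the points of $A^*$ one at a time, we get $A^{**}=A^*$. So $H=A^*$ satisfies (13).

Each such $H$ is a product, by (8). It remains to fit these products together. Define $d$ on all of $X\times X$ by $2^{-d(x,z)}=F_x(\delta_x+\delta_z)$. This function is Borel, and on each $H$ it counts the coordinates in which two colors differ. Fix a color $o$, and put

$$
Y=\{y:\ d(o,y)=1\},\qquad \xi(x)=\{y\in Y:\ F_y(\delta_o+\delta_x)>0\}.
$$

Call $y,y'\in Y$ equivalent if $d(y,y')\le1$.

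Consider any $H$ as in (13) that contains $o$. The points of $Y\cap H$ are those differing from $o$ in exactly one coordinate, and two of them are equivalent exactly when that coordinate is the same. For $x\in H$, the set $\xi(x)$ consists of the colors other than $o$ obtained by giving $o$ one coordinate of $x$.

Any finitely many colors lie in such an $H$. It follows that we have an equivalence relation on $Y$, that $\xi$ is a bijection of $X$ onto its feature space, and that $\xi$ carries $F$ to recombination. The relation $y\in\xi(x)$ is Borel with finite sections, so $\xi$ is Borel by the Lusin–Novikov theorem [10, 18.10]. A Borel bijection between standard Borel spaces has a Borel inverse [10, 15.2]. This completes (a), and we identify $x$ with $\xi(x)$.

For (b) we first compute (2). Let $u$ be a probability, let $W_N$ have conditional distribution $F(\sum_{i\le N}\delta_{Z_i})$, and put

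$$
\lambda(B)=E\,\#(Z_1\cap B),\qquad \lambda_N(B)=N^{-1}\sum_{i\le N}\#(Z_i\cap B).
$$

Given the $Z_i$, the size of $W_N$ is a sum of independent indicators with mean $\lambda_N(Y)$. If $\lambda(Y)=\infty$, this size tends to infinity in probability. The limit (2) then cannot exist, because a setwise limit of probabilities is countably additive.

Suppose $\lambda(Y)<\infty$. Call a trait *charged* if $\lambda(C)>0$, and let $Y'$ be the union of the other traits. Given the $Z_i$, and for inequivalent $y_1,\dots,y_k$, the probability that $W_N=\{y_1,\dots,y_k\}$ is

$$
V_N(y)\prod_j\lambda_N\{y_j\},\qquad V_N(y)=\prod_{C\text{ containing no }y_j}(1-\lambda_N(C)).
$$

Almost surely no uncharged trait meets two different $Z_i$. Also $\lambda_N(Y')\to\lambda(Y')$, and the sum of $|\lambda_N(C)-\lambda(C)|$ over charged traits tends to 0. So almost surely, for all $y$,

$$
V_N(y)\to V(y)=e^{-\lambda(Y')}\prod_{C\text{ charged, containing no }y_j}(1-\lambda(C)).
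$$

Expand $\prod_j\lambda_N\{y_j\}$ and keep only the terms in which the $y_j$ come from distinct indices $i$. By symmetry and Fatou's lemma,

$$
\liminf_NP\{W_N\in B\}\ge\sum_{k\ge0}\frac1{k!}\int 1_B(\{y_1,\dots,y_k\})\,V(y)\,\lambda^k(dy),
$$

where the integrals are over inequivalent $k$-tuples. The right side is the probability of $B$ under the following law.

(14) The charged traits are independent, with the distributions that they have under $u$. The part in $Y'$ is an independent Poisson process with mean measure $\lambda$.

Applying the inequality to the complement of $B$ as well, we find that (2) exists and is given by (14).

Now apply (14) to each $\bar\mu_n$. The urn sequence separates into independent components. Each $\{\phi_{C_j}(X_n)\}$ is a Pólya sequence with parameter $\phi_{C_j}\mu$, and by [2] it is an independent sample from a discrete Ferguson measure $\nu_j$ with that parameter.

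In $Y_0$, new features a.s. fall in distinct, previously unused traits. Thus $X_{n+1}\cap Y_0$ contains each feature already seen $r$ times with probability $r/(\theta+n)$, independently, together with a Poisson process of new features with mean measure $\eta/(\theta+n)$. Thibaux and Jordan [12] show that a sequence with this prediction rule is conditionally independent given the Poisson process (5), each term containing the points $y_i$ independently with probabilities $w_i$. This proves (b).

Finally, $\mu^*$ is carried by the finite subsets of a countable set, so it is discrete. For $n\ge j$,

$$
F(\mu_n)\{X_j\}=E(\mu^*\{X_j\}\mid X_1,\dots,X_n),
$$

and this converges a.s. to $\mu^*\{X_j\}$. The $X_j$ run through all the atoms of $\mu^*$, so Scheffé's lemma gives (c). ∎

Differentiability in (4) cannot be weakened to continuity. On $\{0,1\}^3$, take

$$
F(u)(a,b,c)=\bar u(a,b,\cdot)\,\bar u(\cdot,b,c)/\bar u(\cdot,b,\cdot),
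$$

with $0/0=0$. This is the prediction rule of a hyper Dirichlet prior [3]. It is continuous and exchangeable and satisfies (3), but it is not a polynomial in $\bar u$, so it is not recombination.

For rules which act on a sample of balls, we can dispense with (3) and assume exchangeability for just one $\mu$. Let $X$ now be complete, separable and metric. Draw $m$ balls with replacement, where $m$ has probability $\pi_m$, and choose the new color by a weakly continuous Markov kernel $R_m$ applied to their colors. Thus, for every nonzero finite $u$,

$$
F(u)=\sum_{m\ge0}\pi_m\int R_m(z_1,\dots,z_m;\,\cdot\,)\,\bar u(dz_1)\cdots\bar u(dz_m). \tag{15}
$$

We assume that $\sum\pi_m\rho^m<\infty$ for some $\rho>1$.

**THEOREM 2.** *Let $F$ be such a rule. Suppose that, for one $\mu$, the urn sequence is exchangeable and the distribution of $X_1$ has support $X$. Then*

(a) *there are continuous maps $\phi_s$ of $X$ onto metric spaces $Y_s$, $1\le s\le k$, with $k\le\sum m\pi_m$, and a weakly continuous family of probabilities $P_y$, $y\in\prod Y_s$, with $P_y$ carried by $\{(\phi_1,\dots,\phi_k)=y\}$, such that for all $u$*

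$$
F(u)=\int P_y\ (\phi_1\bar u\times\dots\times\phi_k\bar u)(dy);
$$

(b) *the sequence is an independent sample from $\int P_y\,(\nu_1\times\dots\times\nu_k)(dy)$, where the $\nu_s$ are independent Ferguson measures with parameters $\phi_s\mu$;*

(c) *if $X$ is connected and all the $R_m(z;\cdot)$ have densities with respect to one $\sigma$-finite measure, then the $X_n$ are independent;*

(d) *if $X$ is a closed interval of the line, possibly unbounded, and $F(\delta_x)=\delta_x$ for all $x$, then $F(u)=\bar u$.*

**PROOF.** We first extend (6) to all $u$. For bounded continuous $f,g$, put

$$
D(u,t)=\int\big[f(x)\,F(u+t\delta_x)g-g(x)\,F(u+t\delta_x)f\big]\,F(u)(dx).
$$

This is weakly continuous in $u$, and $D(cu,ct)=D(u,t)$. For fixed nonzero measures $v_i$, the function $D(\sum w_iv_i,t)$ is analytic near each point with $w\ge0$, $w\ne0$, $t\ge0$. Indeed, for nearby complex arguments the normalized measures have total variation less than $\rho$, uniformly in $x$, so the series converge uniformly.

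Exchangeability gives $D(\mu_n,1)=0$ a.s. By (15), $F(\mu)$ is absolutely continuous with respect to $F(\mu+v)$ for every finite $v$. So $(X_1,\dots,X_n)$ has support $X^n$, and by continuity $D(\mu+\sum\delta_{x_i},1)=0$ for all colors $x_i$, repetitions allowed.

Fix $x_1,\dots,x_r$. For $w$ in the probability simplex and small $\tau$, expand

$$
D\Big(\tau\mu+\sum w_i\delta_{x_i},\ \tau\Big)=\sum_ja_j(w)\tau^j,
$$

uniformly in $w$. The left side vanishes when $\tau=1/N$ and $Nw$ is integral. If $a_j$ were the first coefficient not identically zero, it would be $O(1/N)$ at these points, and hence zero everywhere by continuity. So all the coefficients vanish, and by analyticity the left side is zero for all $\tau\geq0$.

It follows that $D(\mu+v,1)=0$ for $v$ with finite support, and then for all finite $v$. For $v\ne0$, the analytic function $c\mapsto D(c\mu+v,1)$ vanishes for $c\ge1$, hence also at $c=0$. Thus (6) holds for all $u$ and $t$.

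Put $K(x)=F(\delta_x)$, and regard $K$ also as a Markov kernel. Letting $t\to\infty$ in (6) shows that $K$ is self-adjoint on each $L^2(F(u))$. In particular $F(u)K=F(u)$ and $K^2=K$. For $g=Kf$, with $f$ bounded and continuous, we therefore have

$$
\iint(g(x)-g(y))^2\,K(x)(dy)\,F(\mu)(dx)=0.
$$

The inner integral is continuous in $x$, so it vanishes everywhere. Using a countable determining family of $f$, we obtain

(16) For every $x$, the measure $K(x)$ is carried by $\{y:K(y)=K(x)\}$.

Next let $F(u)$ have support $X$, and put $h(x)=F(u+t\delta_x)f$. By (6) and the invariance of every $F(v)$ under $K$, inner products in $L^2(F(u))$ satisfy $\langle h,g\rangle=\langle h,Kg\rangle=\langle Kh,g\rangle$ for all bounded $g$. So $h=Kh$, everywhere by continuity. Thus $F(u+t\delta_x)$ depends on $x$ only through $K(x)$. The same follows for every $u$, on approximating it by $u+\varepsilon\mu$.

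Mass may therefore be moved between colors with the same $K$ without changing $F$. By (16) and continuity, $F(uK)=F(u)$, first for $u$ with finite support and then for all $u$.

Write $K_*u$ for the image of $u$ under the map $x\mapsto K(x)$. By (16), the range $X'$ of this map is the closed set of probabilities $p$ with $K_*p=\delta_p$. On $X'$ define

$$
F'(v)=K_*F\Big(\int p\,v(dp)\Big).
$$

Then

$$
F'(K_*u)=K_*F(u),\qquad F(u)=\int p\ F'(K_*u)(dp). \tag{17}
$$

The rule $F'$ has the form (15) with the same $\pi_m$. It satisfies (4) and (6), and $F'(\delta_p)=\delta_p$. So whenever $\pi_m>0$, its $m$th kernel sends $(p,\dots,p)$ to $\delta_p$, and

$$
F'(v)\{p\}\ge\sum\pi_m\,\bar v\{p\}^m .
$$

This gives (3), and the proof of Theorem 1(a) shows that $F'$ is recombination. If there are at least $k$ traits, the last inequality and (9) give $(1+\varepsilon)^{-k}\ge\sum\pi_m(1+\varepsilon)^{-m}$. Hence $k\le\sum m\pi_m$.

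Let the traits be $C_1,\dots,C_k\subset X'$, and put $Y_s=C_s\cup\{o\}$. Then $X'$ is in bijection with $\prod Y_s$, say by $z\mapsto(z_1,\dots,z_k)$. We check that this bijection is a homeomorphism.

By weak continuity, $F'(\delta_x+\delta_z)\{x\}$ is upper semicontinuous, so $d$ is lower semicontinuous. For any $y\in C_s$ we have $Y_s=\{x:d(x,o)\le1,\ d(x,y)\le1\}$, and so $Y_s$ is closed. The polynomial $F'((1-t)\delta_o+t\delta_z)$ has degree at most $k$ in $t$ and is weakly continuous in $z$. Its linear coefficient $\sum_s(\delta_{z_s}-\delta_o)$ is therefore also continuous. Since the closed sets $Y_s$ meet only at $o$, each $z_s$ is continuous in $z$.

For the inverse, take $y_s\in Y_s$, and let $y_I$ be the color with coordinate $y_s$ for $s\in I$ and $o$ elsewhere. The coefficient of $\prod_{s\in J}t_s$ in $F'((1-\sum t_s)\delta_o+\sum t_s\delta_{y_s})$ is

$$
\sum_{I\subset J}(-1)^{|J\setminus I|}\delta_{y_I}.
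$$

It is continuous in $(y_s)$, so each $y_J$ is continuous, by induction on $|J|$.

Let $\phi_s(x)$ be the $s$th coordinate of $K(x)$, and let $P_y$ be the element of $X'$ with coordinates $y$. Then (16) and (17) give (a) for $u$ with finite support, and continuity gives it for all $u$.

By (a), the $\{\phi_s(X_n)\}$ are independent Pólya sequences. Given all of them, the $X_n$ are independent, with the corresponding distributions $P_y$. So (b) follows from [2].

In (c), the $P_y$ are mutually singular and dominated, so there are only countably many. Thus $X'$ is a countable connected metric space, that is, a single point, and $F$ is constant.

In (d) we may suppose that $X$ is not a point. It is homeomorphic to $\prod Y_s$, where each factor is connected and has more than one point. A product of two such spaces stays connected when any point is removed, whereas an interval does not. Hence $k=1$ and $F(u)=\bar u$. ∎
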